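\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vv}{\bm{v}}
\newcommand{\cc}{\bm{c}}
\newcommand{\e}{\bm{e}}
\newcommand{\g}{\bm{g}}
\newcommand{\y}{\bm{y}}
\newcommand{\RR}{\bm{R}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\DeclareMathOperator{\diam}{diam}

\title{A Short Convergence Proof for the Coordinate-wise Polyhedral Method of Utility Elicitation}
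\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyhedral methods elicit a utility function by cutting a set of candidate parameters with the answers to pairwise comparisons. Wei, Liu and Xu (2026) introduced the coordinate-wise polyhedral method (CPM) and proved that it converges at a linear rate for multivariate linear utility functions. They extended the theorem to univariate piecewise-linear utility functions and, with an explicit error bound, to nondecreasing Lipschitz ones. We give a shorter, self-contained proof of all three theorems, for the same algorithms and under the same hypotheses. The linear rate follows by summing the inequalities $y_i^2\leqslant ry_i$, with no minimax problem to solve. In the Lipschitz case the proof needs no interpolation error estimate, no projection identity and no separate estimates for the last cell. It also reduces the refinement term of the error bound by a factor of $\sqrt8$.
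\end{abstract}

\noindent\textbf{Keywords.} Preference elicitation, coordinate-wise polyhedral method, enclosing ball, breakpoint refinement, error bound

\section{Introduction}

In marketing and decision analysis, the utility function of a decision maker (DM) usually has to be inferred from a limited number of choices. An adaptive questionnaire keeps an ambiguity set of the parameters that agree with the answers so far, and selects the next question from the shape of that set. A basic question is how fast the set shrinks.

For linear utility functions, the polyhedral method of \citet{THS} aims each cut at the analytic center of the current polyhedron. \citet{SV} give a Bayesian counterpart that allows for response errors. In a related ideal-point model, \citet{MD} obtain exponential error decay from random comparisons that are adapted in stages. For nonlinear univariate utility functions, \citet{AD} use random utility splits, and \citet{ZGSX} apply polyhedral cuts to the increments of a piecewise-linear approximation. \citet{CLX} place each question where the range of utility values is widest and prove a convergence rate for that scheme.

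The coordinate-wise polyhedral method (CPM) of \citet{WLX}, hereafter WLX, cuts a polyhedron in $\R^d$ by $d$ orthogonal hyperplanes through the center of its minimum enclosing ball. Their main result, Theorem~3.2, bounds the diameter after $k$ such iterations by $2r(1-1/d)^{k/2}$, where $r$ is the initial radius. Their Theorems~4.2 and~5.2 extend the analysis to piecewise-linear and to Lipschitz utility functions. We know of no proofs of these theorems other than the original ones. This paper proves all three again, with the following simplifications.

\begin{itemize}
\item \textbf{Contraction from one inequality.}
WLX (Proposition~3.1) compute the minimum enclosing ball of an orthant of a ball. This takes a symmetry reduction, a convex maximization and a minimization over two regimes. Only an upper bound on the radius is needed, and it follows in one line from $y_i^2\leqslant ry_i$.

\item \textbf{Refinement as a small displacement.}
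WLX (Theorem~5.1) control the insertion of a breakpoint by two separate computations. These use a projection identity (their Lemma~5.1) and the fact that the center lies in the polyhedron (their Lemma~3.1). We observe that the refined polyhedron lies in an isometric copy of the old one plus a short segment. The triangle inequality then gives the bound, with a smaller and optimal constant.

\item \textbf{No interpolation.}
WLX pass through the interpolants of two utility functions, bound both interpolation errors (their Proposition~5.1) and compare the interpolants in two cases. We evaluate the difference of the two functions at the nearest breakpoint and obtain the same constant.

\item \textbf{Mesh size by counting.}
Counting the cells created by bisection replaces an induction over dyadic blocks of rounds (their Proposition~5.5).
\end{itemize}

The algorithms, the queries, the convergence theorems and the center of the smaller ball are due to WLX. The tools used here also have precedents. Splitting an enclosing ball into orthants appears in the work of \citet{Las} on Borsuk's problem. Expanding a squared distance about a shifted center is a standard way to cover part of a ball; see \citet[Proposition~5 and Lemma~8]{ABPR} for a recent use with other cones. Our cell count is the packing argument for farthest-point insertion \citep{Gon,PZ}. Monotonicity is used to keep a Lipschitz modulus at $L$ instead of $2L$ in the proof of Theorem~1 of \citet{CLX}. None of our proofs invokes a result from these papers.

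Section~\ref{sec:model} describes the linear model, and Section~\ref{sec:linear} states the main theorem. Sections~\ref{sec:plu} and~\ref{sec:lip} treat piecewise-linear and Lipschitz utility functions, and Section~\ref{sec:end} concludes. The proofs are in the appendix.

We write $\e$ for the all-ones vector, $\e_j$ for the $j$-th coordinate vector, and $t^\pm=\max\{\pm t,0\}$. For a nonempty bounded set $\PP$, the radius of its minimum enclosing ball (MEB) is $r(\PP)$. Thus $\diam\PP\leqslant2r(\PP)$, and every ball containing $\PP$ has radius at least $r(\PP)$.

\section{Linear utility function and pairwise comparisons}\label{sec:model}

Fix $N\geqslant3$ and put\footnote{WLX impose $N\geqslant 3$ in their Proposition~3.1, on which their Theorem~3.2 rests. It is necessary: for $N=2$ the formula gives $\rho=0$, whereas a cut only halves an interval.}
\[
d:=N-1,\qquad \rho:=\sqrt{1-1/d},\qquad \RR\vv:=(\vv,\,1-\e^\top\vv)\in\R^N\quad\text{for }\vv\in\R^d.
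\]
The linear utility function with parameter $\vv$ gives a product with attributes $\bm x\in\R^N$ the value $(\RR\vv)^\top\bm x$. The DM's parameter $\vv^*$ is unknown. A query is a pair of alternatives $(A,B)$. We record the answer as $\sigma=1$ if $A$ is chosen and $\sigma=-1$ otherwise. The following is assumed in every section.

\begin{assumption}
The DM never chooses the alternative with strictly smaller (expected) utility.
\end{assumption}

\begin{definition}[Query realizing a cut]
Let $\bal,\cc\in\R^d$ with $\bal\neq\bm0$. A query \emph{realizes the cut} $(\bal,\cc)$ for a class of utility functions if there is $\gamma>0$ such that, for each function in the class, the (expected) utility of $A$ minus that of $B$ equals $\gamma\bal^\top(\vv-\cc)$, where $\vv$ is the parameter of the function.
\end{definition}

If the class contains the DM's utility function, the answer to such a query satisfies
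\begin{equation}\label{eq:valid}
\sigma\,\bal^\top(\vv^*-\cc)\geqslant0 .
\end{equation}
Every cut can be realized for linear utility functions. Following WLX, put $\bbe:=(\bal,0)-(\bal^\top\cc)\,\e\in\R^N$. Since $\e^\top\RR\vv=1$,
\begin{equation}\label{eq:beta}
(\RR\vv)^\top\bbe=\bal^\top(\vv-\cc)\qquad\text{for all }\vv\in\R^d,
\end{equation}
so any two products with $\bm x^A-\bm x^B=\bbe$ will do.

\section{Convergence of CPM for linear utility functions}\label{sec:linear}

The following is Algorithm~1 of WLX. Here and in Section~\ref{sec:lip} we leave out the final stopping test, which only truncates the sequence of iterates.

\begin{algo}[CPM]\label{alg:cpm}
Start from a bounded polyhedron $\PP^0\subset\R^d$. Major iteration $k=0,1,\dots$ has three steps.
\begin{description}
\item[Step 1.] Let $\B^k$ be the MEB of $\PP^k$ and $\cc^k$ its center. Choose any orthonormal basis $\bal^{k,1},\dots,\bal^{k,d}$, and set $\PP^{k,0}:=\PP^k$.
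\item[Step 2.] For $i=1,\dots,d$, ask a query realizing $(\bal^{k,i},\cc^k)$, record the answer $\sigma^{k,i}$, and set
\[
\PP^{k,i}:=\PP^{k,i-1}\cap\{\vv\mid\sigma^{k,i}(\bal^{k,i})^\top(\vv-\cc^k)\geqslant0\}.
\]
\item[Step 3.] Set $\PP^{k+1}:=\PP^{k,d}$.
\end{description}
\end{algo}

\begin{theorem}[Linear convergence; WLX, Theorem 3.2]\label{thm:linear}
Suppose $\vv^*\in\PP^0$. For every $k\geqslant0$,
\[
\vv^*\in\PP^{k+1}=\PP^{k,d}\subseteq\dots\subseteq\PP^{k,1}\subseteq\PP^k\subseteq\B^k
\qquad\text{and}\qquad r(\PP^k)\leqslant\rho^k\,r(\PP^0).
\]
Moreover, for $1\leqslant i\leqslant d$ and $\vv\in\PP^{k,i}$,
\begin{equation}\label{eq:linear}
\|\vv-\vv^*\|_\infty\leqslant\|\vv-\vv^*\|_2\leqslant\diam\PP^{k,i}\leqslant2\,r(\PP^0)\left(\sqrt{1-\frac1{N-1}}\right)^{k}.
\end{equation}
Hence $\PP^k\to\{\vv^*\}$ in the Hausdorff distance.
\end{theorem}

The proof uses the utility model only through \eqref{eq:valid}, so the theorem also applies in the next two sections.

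\begin{remark}[Other enclosing balls]
The proof shows more generally that if $\PP^k$ lies in any ball with center $\cc$ and radius $r$, and the cuts pass through $\cc$, then $\PP^{k+1}$ lies in the ball with center $\cc+\frac rd\sum_i\sigma^{k,i}\bal^{k,i}$ and radius $\rho r$. Updating the ball by this formula therefore preserves \eqref{eq:linear}, with no MEB computation after the first.
\end{remark}

\section{Univariate piecewise-linear utility functions}\label{sec:plu}

\subsection{Increment vectors and lotteries}

A grid $\XX=\{\xl=x_1<\dots<x_{N+1}=\xu\}$ of breakpoints divides an interval of length $\delta:=\xu-\xl$ into $N$ \emph{cells}. A function $u$ on this interval is \emph{normalized} if $u(\xl)=0$ and $u(\xu)=1$. It is \emph{piecewise linear} if it is affine on each closed cell. The parameter of a normalized $u$ is
\[
\Pi u:=\big(u(x_{i+1})-u(x_i)\big)_{i=1}^{N-1}\in\R^d,
\]
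so that $\RR\Pi u$ lists all $N$ increments. Define $\g(x)\in\R^N$ by $g_i(x):=\min\{1,(x-x_i)^+/(x_{i+1}-x_i)\}$. By telescoping, every normalized $u$ satisfies
\begin{equation}\label{eq:rep}
u(x)=(\RR\Pi u)^\top\g(x)
\end{equation}
at the breakpoints. If $u$ is piecewise linear, then \eqref{eq:rep} holds everywhere, since both sides are affine on each cell.

The alternatives are now lotteries. The next lemma is the construction of WLX (Theorem~4.1 and Proposition~5.3), whose proof we include for completeness.

\begin{lemma}[Lotteries realizing a cut]\label{lem:query}
Choose $t_i\in(x_i,x_{i+1}]$ for $i=1,\dots,N$. Every cut is realized, for normalized piecewise-linear functions, by two lotteries supported on $\{\xl,t_1,\dots,t_N\}$. If $t_i=x_{i+1}$ for all $i$, these lotteries realize it for all normalized functions.
\end{lemma}

\subsection{Convergence in the space of utility functions}

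The Kantorovich and scaled Kolmogorov distances between normalized Lipschitz functions are
\[
\mathsf d_K(u,\tilde u):=\sup_{\varphi\ 1\text{-Lipschitz}}\int_{\xl}^{\xu}\varphi\,\mathrm d(u-\tilde u),
\qquad
\mathsf d_I(u,\tilde u):=\delta\,\|u-\tilde u\|_\infty .
\]

\begin{lemma}[From increments to functions]\label{lem:nodes}
Let $u,\tilde u$ be normalized Lipschitz functions. Then $\mathsf d_K(u,\tilde u)\leqslant\mathsf d_I(u,\tilde u)$. If $\Pi u$ and $\Pi\tilde u$ lie in a bounded set $\PP$, then $|u-\tilde u|\leqslant2\sqrt{N-1}\,r(\PP)$ at every breakpoint.
\end{lemma}

Algorithm~\ref{alg:cpm} with the lotteries of Lemma~\ref{lem:query} is Algorithm~2 of WLX. Its polyhedra define the sets $\UU^{k,i}_\XX:=\{(\RR\vv)^\top\g(\cdot)\mid\vv\in\PP^{k,i}\}$.

\begin{theorem}[Piecewise-linear case; WLX, Theorem 4.2]\label{thm:plu}
Suppose the DM's utility function $u^*$ is normalized and piecewise linear, with $\Pi u^*\in\PP^0$. For $k\geqslant0$, $1\leqslant i\leqslant d$ and $u\in\UU_\XX^{k,i}$,
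\[
\mathsf d_K(u^*,u)\leqslant\mathsf d_I(u^*,u)\leqslant\sup_{u_1,u_2\in\UU^{k,i}_\XX}\mathsf d_I(u_1,u_2)\leqslant2\delta\sqrt{N-1}\;r(\PP^0)\,\rho^k .
\]
Both distances therefore tend to zero, uniformly in $u\in\UU_\XX^{k,i}$, as $k\to\infty$.
\end{theorem}

\section{Extension to Lipschitz utility functions}\label{sec:lip}

Let $\UU_L$ be the set of normalized, nondecreasing, $L$-Lipschitz functions on $[\xl,\xu]$, and suppose $u^*\in\UU_L$. The grid now changes from round to round. In round $k$ it is $\XX^k$, with $N_k=N_0+k$ cells, largest cell length $h_k$ and increment map $\Pi_k$. In this section $\PP^{k,0}\subset\R^{N_k-1}$ denotes the polyhedron at the start of round $k$, and
\[
\UU^k:=\{u\in\UU_L\mid\Pi_ku\in\PP^{k,0}\}.
\]

\subsection{Adaptive-breakpoint CPM}

The following is Algorithm~4 of WLX. They start from the polyhedron given by the monotonicity and Lipschitz constraints; we allow any bounded one.

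\begin{algo}[Adaptive-breakpoint CPM]\label{alg:adaptive}
Start from a grid $\XX^0$ with $N_0\geqslant3$ cells, a bounded polyhedron $\PP^{0,0}$ and a number $\epsilon\in(0,1)$. Round $k=0,1,\dots$ has three steps.
\begin{description}
\item[Step 1.] Apply Algorithm~\ref{alg:cpm} to $\PP^{k,0}$, using the lotteries of Lemma~\ref{lem:query} supported on $\XX^k$, until the resulting polyhedron $\PP^{k,+}$ satisfies $r(\PP^{k,+})\leqslant\epsilon\,r(\PP^{k,0})$.
\item[Step 2.] Bisect a longest cell, say the $j$-th, to obtain $\XX^{k+1}$.
\item[Step 3.] Form all vectors
\begin{equation}\label{eq:split}
(w_1,\dots,w_{j-1},\,a,\,w_j-a,\,w_{j+1},\dots,w_{N_k})\in\R^{N_k+1},
\end{equation}
where $\bm w=\RR\vv$ for some $\vv\in\PP^{k,+}$, and both $a$ and $w_j-a$ lie in $[0,Lh_k/2]$. Delete the last coordinate of each vector to obtain the \emph{lift} $\PP^{k+1,0}$.
\end{description}
\end{algo}

The lift is a bounded polyhedron, being an affine image of the bounded polyhedron of admissible pairs $(\vv,a)$.

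\subsection{Convergence of Algorithm \ref{alg:adaptive}}

Two lemmas describe the effect of Steps 2 and 3.

\begin{lemma}[Radius of the lift]\label{lem:lift}
If $\Pi_ku^*\in\PP^{k,+}$, then $\Pi_{k+1}u^*\in\PP^{k+1,0}$ and
\[
r(\PP^{k+1,0})\leqslant r(\PP^{k,+})+\frac{Lh_k}{\sqrt8}.
\]
\end{lemma}

\begin{lemma}[Mesh size]\label{lem:mesh}
For every $k\geqslant0$, we have $h_k\leqslant2\delta/(k+1)$.
\end{lemma}

\begin{theorem}[Lipschitz case; WLX, Theorem 5.2, sharpened]\label{thm:lip}
Suppose $u^*\in\UU^0$. Then each round ends after finitely many queries, and $u^*\in\UU^k$ for all $k$. For every $u\in\UU^k$,
\begin{align}
\mathsf d_K(u^*,u)\leqslant\mathsf d_I(u^*,u)
&\leqslant\frac{\delta Lh_k}2+2\delta\sqrt{N_k-1}\;r(\PP^{k,0})\label{eq:first}\\
&\leqslant\frac{\delta Lh_k}2+2\delta\sqrt{N_k-1}\left[\epsilon^kr(\PP^{0,0})+\frac L{\sqrt8}\sum_{i=0}^{k-1}\epsilon^ih_{k-1-i}\right].\label{eq:second}
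\end{align}
For $k\geqslant1$,
\begin{equation}\label{eq:rate}
\sup_{u\in\UU^k}\|u-u^*\|_\infty\leqslant\frac{L\delta}{k+1}+2\sqrt{N_0+k-1}\left[\epsilon^kr(\PP^{0,0})+\frac{L\delta}{\sqrt2\,(1-\epsilon)^2\,k}\right],
\end{equation}
and the right-hand side is $O(k^{-1/2})$ as $k\to\infty$.
\end{theorem}

WLX have $L$ in place of $L/\sqrt8$ in \eqref{eq:second}. The order $k^{-1/2}$ already appears in their proof.

\subsection{An illustrative example}

The constant in Lemma~\ref{lem:lift} cannot be lowered. Take $u^*(x)=x$ on $[0,1]$, $L=2$, the grid $\{0,\frac13,\frac23,1\}$ and $\PP^{0,+}=\{(\frac13,\frac13)\}$, which has radius zero. Bisecting the first cell gives the segment
\[
\PP^{1,0}=\{(a,\tfrac13-a,\tfrac13)\mid0\leqslant a\leqslant\tfrac13\},
\]
whose radius is $\sqrt2/6=Lh_0/\sqrt8$.

\section{Concluding remarks}\label{sec:end}

The convergence of CPM comes down to following one enclosing ball. A set of orthogonal cuts multiplies its radius by at most $\sqrt{1-1/d}$, and a new breakpoint adds at most $Lh_k/\sqrt8$ to it. In both cases it is enough to name a new center and check one inequality. Like the analysis of WLX, the argument relies on error-free answers and on orthogonal cuts through a common point. It does not settle the convergence of the analytic-center method of \citet{THS}.

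\appendix
\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{thm:linear}}

The inclusions hold by construction, and by \eqref{eq:valid} no cut removes $\vv^*$.

Fix $k$, let $r:=r(\PP^k)$, and use the orthonormal coordinates $y_i:=\sigma^{k,i}(\bal^{k,i})^\top(\vv-\cc^k)$. A point of $\PP^{k+1}$ has $\y\geqslant\bm0$ because it survives the cuts, and $\|\y\|_2\leqslant r$ because it lies in $\B^k$. So $y_i^2\leqslant ry_i$ for every $i$. Since $d\geqslant2$,
\[
\Big\|\y-\frac rd\,\e\Big\|_2^2
=\|\y\|_2^2-\frac2d\sum_{i=1}^dry_i+\frac{r^2}d
\leqslant\Big(1-\frac2d\Big)\|\y\|_2^2+\frac{r^2}d
\leqslant\Big(1-\frac1d\Big)r^2 .
\]
Thus $r(\PP^{k+1})\leqslant\rho\,r(\PP^k)$, and so $r(\PP^k)\leqslant\rho^kr(\PP^0)$. Now \eqref{eq:linear} follows from $\vv^*\in\PP^{k,i}$ and $\diam\PP^{k,i}\leqslant2r(\PP^k)$. \qed

\subsection{Proof of Lemma \ref{lem:query}}

The $i$-th entry of $\g(t_i)$ is positive and its later entries vanish, so $\g(t_1),\dots,\g(t_N)$ is a basis of $\R^N$. Write the vector $\bbe$ of \eqref{eq:beta} as $\sum_i\lambda_i\g(t_i)$. It is nonzero because $\bal\neq\bm0$, so we may put $\gamma:=1/\sum_i|\lambda_i|$. Let $A$ pay $t_i$ with probability $\gamma\lambda_i^+$, let $B$ pay $t_i$ with probability $\gamma\lambda_i^-$, and let each pay $\xl$ with its remaining probability. In both cases of the lemma, $u(\xl)=0$ and \eqref{eq:rep} holds at every $t_i$. Hence
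\[
\mathbb E[u(A)]-\mathbb E[u(B)]=\gamma\sum_i\lambda_iu(t_i)=\gamma(\RR\Pi u)^\top\bbe=\gamma\bal^\top(\Pi u-\cc),
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:nodes}}

The function $f:=u-\tilde u$ vanishes at both endpoints. For $1$-Lipschitz $\varphi$, integration by parts gives $\int\varphi\,\mathrm df=-\int f\varphi'\,\mathrm dx\leqslant\delta\|f\|_\infty$. At a breakpoint other than $\xu$, the value of $f$ is a partial sum of the $N-1$ entries of $\Pi u-\Pi\tilde u$. By the Cauchy--Schwarz inequality, its absolute value is at most $\sqrt{N-1}\,\|\Pi u-\Pi\tilde u\|_2\leqslant2\sqrt{N-1}\,r(\PP)$. \qed

\subsection{Proof of Theorem \ref{thm:plu}}

By Lemma~\ref{lem:query}, Theorem~\ref{thm:linear} applies with $\vv^*=\Pi u^*$. So $u^*\in\UU_\XX^{k,i}$ and $r(\PP^{k,i})\leqslant\rho^kr(\PP^0)$. The difference of two members of $\UU_\XX^{k,i}$ is affine on each cell, so its absolute value is largest at a breakpoint. Now apply Lemma~\ref{lem:nodes}. \qed

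\subsection{Proof of Lemma \ref{lem:lift}}

The increments of $u^*$ over the two halves of the $j$-th cell lie in $[0,Lh_k/2]$ and add up to its increment over that cell. So $\RR\Pi_{k+1}u^*$ has the form \eqref{eq:split}, which proves the first claim.

Let $J:\R^{N_k-1}\to\R^{N_k}$ be the isometry that inserts a zero in position $j$. Let $\bm b:=\e_j-\e_{j+1}\in\R^{N_k}$, where $\e_{N_k+1}$ is read as $\bm0$, so that $\|\bm b\|_2\leqslant\sqrt2$. Deleting the last coordinate of \eqref{eq:split} leaves exactly $J\vv+a\bm b$. If $\cc$ is the MEB center of $\PP^{k,+}$, then $0\leqslant a\leqslant Lh_k/2$ gives
\[
\Big\|(J\vv+a\bm b)-\Big(J\cc+\frac{Lh_k}4\,\bm b\Big)\Big\|_2
\leqslant\|\vv-\cc\|_2+\sqrt2\,\Big|a-\frac{Lh_k}4\Big|
\leqslant r(\PP^{k,+})+\frac{Lh_k}{\sqrt8}.
\]
So the lift lies in a ball of the stated radius. \qed

\subsection{Proof of Lemma \ref{lem:mesh}}

Call a cell \emph{new} if it was created by a bisection. Each bisection removes one cell and creates two new ones, so $\XX^{k+1}$ has at least $k+1$ new cells. Each has length $h_m/2$ for some $m\leqslant k$, and $h_m\geqslant h_k$. Adding their lengths gives $(k+1)h_k/2\leqslant\delta$. \qed

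\subsection{Proof of Theorem \ref{thm:lip}}

Suppose $\Pi_ku^*\in\PP^{k,0}$, as is the case for $k=0$. By Lemma~\ref{lem:query}, Theorem~\ref{thm:linear} applies to Step~1 with $\vv^*=\Pi_ku^*$. So that step ends, and $\Pi_ku^*\in\PP^{k,+}$. Lemma~\ref{lem:lift} then gives $\Pi_{k+1}u^*\in\PP^{k+1,0}$ and
\begin{equation}\label{eq:rec}
r(\PP^{k+1,0})\leqslant\epsilon\,r(\PP^{k,0})+Lh_k/\sqrt8 .
\end{equation}
By induction, these statements hold for all $k$.

Let $u\in\UU^k$. For $s<t$, both $u(t)-u(s)$ and $u^*(t)-u^*(s)$ lie in $[0,L(t-s)]$, so $u-u^*$ is $L$-Lipschitz. Every point is within $h_k/2$ of a breakpoint, and therefore
\[
\|u-u^*\|_\infty\leqslant\frac{Lh_k}2+\max_{x\in\XX^k}|u(x)-u^*(x)| .
\]
Lemma~\ref{lem:nodes} now gives \eqref{eq:first}, and iterating \eqref{eq:rec} gives \eqref{eq:second}.

Finally, $(i+1)(k-i)\geqslant k$ for $0\leqslant i<k$. So by Lemma~\ref{lem:mesh},
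\[
\sum_{i=0}^{k-1}\epsilon^ih_{k-1-i}
\leqslant\sum_{i=0}^{k-1}\frac{2\delta\,\epsilon^i}{k-i}
\leqslant\frac{2\delta}k\sum_{i=0}^\infty(i+1)\epsilon^i
=\frac{2\delta}{(1-\epsilon)^2\,k}.
\]
Substituting this and $h_k\leqslant2\delta/(k+1)$ into \eqref{eq:second}, and dividing by $\delta$, yields \eqref{eq:rate}. \qed

\end{document}
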